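# On Hiding Infinitely Many Gaussians with Friction

Claude

*Autonomous unpublished manuscript*

**Contents.** 1. Background · 2. Friction Model and Problems · 3. Preliminaries · 4. Mean Estimation · 5. Linear Regression · 6. Open Problems

## 1. Background

In the *friction model* of Zhu [15], a sample $z\sim\mathcal N(\mu,1)$ is seen only through $\phi(z)$, for a known function $\phi$. Zhu proves that $\mu$ is identifiable when $\phi$ is non-constant with convex level sets. The convex case is now understood in every dimension [6, 10]. Without convexity, Zhu uses Consensus-Halving [1, 8] to make any $m$ given Gaussians indistinguishable with a binary $\phi$ that has at most $m$ cuts [15, Theorem 9].

This paper asks how far that construction extends. Which *infinite* sets of means can a friction function hide, and how many of their points can lie in $[-k,k]$?

A necessary condition is that the corresponding Gaussian densities are incomplete in $L^1(\mathbb R)$, meaning that their span is not dense. Completeness of Gaussian translates was studied by Zalik [14]. Ascensi [2] showed that, for sets with a quadratic density on each half-line, the threshold is $k^2/4\pi$ points on either side. For arbitrary sets, Jensen's formula bounds the number of points in $[-k,k]$ by $(e/2+o(1))k^2$. Belov, Borichev and Kuznetsov [3] showed that this constant is sharp in the corresponding problem for complex points. (We have converted both results to our normalization.)

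Incompleteness directly produces only a *randomized* friction. For finitely many atomless distributions, randomization can be removed by the theorem of Dvoretzky, Wald and Wolfowitz [5]. The infinite version of the underlying convexity theorem requires every set of positive measure to support a nonzero bounded function orthogonal to all the densities [12]. This fails on every bounded interval once the nonzero means satisfy $\sum1/|\lambda|=\infty$ [14].

**Summary of Results.** All Gaussians below have identity covariance.

- On the line, randomization never helps. If any nontrivial randomized friction hides a set of means, then all of these Gaussians can be halved at once with locally finitely many cuts. There is even a piecewise strictly increasing $\phi$ whose output is exactly uniform under each of them (Theorem 7). No separation or density assumption is needed.
- If a nontrivial friction hides a set with $n(k)$ points in $[-k,k]$, then $k-\sqrt{n(k)}\to+\infty$. Along a sequence of values of $k$, the divergence can be arbitrarily slow (Theorem 11). Thus the sharp constant for real means is $1$ in place of $e/2$.
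- In the plane, randomization does help. We give an explicit discrete set of means that is hidden by a nontrivial randomized friction but by no nontrivial friction function (Theorem 15).
- For Linear Regression with one covariate, we characterize the designs that identify the slope up to sign under every nontrivial friction function (Theorem 16).

## 2. Friction Model and Problems

**Definition 1.** A *friction function* is a Borel map $\phi:\mathbb R\to\mathbb R$. A *randomized friction* is a Markov kernel $K$, which on input $x$ outputs a sample from a law $K(x,\cdot)$ on $\mathbb R$. Either is *trivial* if, as a function of $x$, it is constant almost everywhere.

Friction functions are a special case of randomized frictions. Any known variance reduces to variance $1$ by scaling.

### 2.1. Problem Setting 1 – Mean Estimation

**Definition 2.** A friction *hides* $\Lambda\subseteq\mathbb R$ if its output on $z\sim\mathcal N(\lambda,1)$ has the same law for all $\lambda\in\Lambda$. The set $\Lambda$ is *hideable* if some nontrivial friction *function* hides it. We write $n_\Lambda(k)=\#(\Lambda\cap[-k,k])$.

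**Example 1** (Integers). The function $\phi(x)=x-\lfloor x\rfloor$ hides $\mathbb Z$ by periodicity.

**Example 2** (Square roots). A Gaussian integral gives
$$\mathbb E_{z\sim\mathcal N(\mu,1)}\sin(z^2/2-\pi/8)=2^{-1/4}e^{-\mu^2/4}\sin(\mu^2/4).$$
So a coin with bias $\frac12+\frac12\sin(z^2/2-\pi/8)$ hides $\{\pm\sqrt{4\pi j}:j=0,1,2,\dots\}$. This set has no period, and its gaps tend to zero. Theorem 7 will remove the coin.

### 2.2. Problem Setting 2 – Linear Regression

A *design* is a nonempty set $X\subseteq\mathbb R$ of covariate values, each of which may be sampled repeatedly. At $x\in X$ we observe $\phi(\omega x+\zeta)$, with $\zeta\sim\mathcal N(0,1)$. Two slopes are *indistinguishable* if they give the same law at every $x\in X$. An even $\phi$ erases the sign of $\omega$, so we ask which designs always determine $|\omega|$.

## 3. Preliminaries

Let $\gamma$ be the standard normal density, and put $\gamma_\mu(x)=\gamma(x-\mu)$.

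**Definition 3.** For real $f\in L^\infty(\mathbb R)$ and $z\in\mathbb C$, let $Tf(z)=\int f(x)\gamma(x-z)\,dx$. Let $V(\Lambda)$ be the space of those $f$ for which $Tf$ vanishes on $\Lambda$.

The map $T$ is injective, by uniqueness of the Laplace transform. The function $Tf$ is entire, and
$$|Tf(z)|\le\|f\|_\infty\, e^{(\operatorname{Im}z)^2/2}.\tag{3.1}$$
By duality, $V(\Lambda)\ne\{0\}$ exactly when $\{\gamma_\lambda\}_{\lambda\in\Lambda}$ is incomplete in $L^1(\mathbb R)$.

The following three lemmas are standard. For the classical complex analysis used throughout, see [13].

**Lemma 4.** *A nonempty $\Lambda$ is hidden by a nontrivial randomized friction if and only if $V(\Lambda)\neq\{0\}$.*

*Proof:* If $K$ is nontrivial, then $K(\cdot,B)$ is not a.e. constant for some half-line $B$ with rational endpoint. Subtracting its common mean gives a nonzero element of $V(\Lambda)$. Conversely, given a nonzero $f\in V(\Lambda)$ with $|f|\le1$, toss a coin with bias $(1+f)/2$. □

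**Lemma 5** (Descartes' rule; see [11]). *(a) A nonzero real combination of $m$ distinct real exponentials $e^{\lambda t}$ has at most $m-1$ real zeros, counted with multiplicity.*

*(b) Let $\Psi$ be continuous and nonzero off a finite set, and orthogonal to $r$ distinct real exponentials, with the integrals converging absolutely. Then $\Psi$ changes sign at least $r$ times.*

*Proof:* For (a), divide by one exponential, differentiate, and use Rolle's theorem and induction.

For (b), suppose there are $j<r$ sign changes. Some nonzero combination of $j+1$ of the exponentials vanishes at these points. By (a), it changes sign there and has no other zero. Its product with $\Psi$ has constant sign, contradicting orthogonality. □

The next argument is familiar from the proof of Hardy's uncertainty principle.

**Lemma 6.** *Let $Q$ be entire and bounded on the positive real axis. If $|Q(z)|\le Ce^{C(\operatorname{Re}z)^2}$ in the closed first quadrant, then $Q$ is bounded there.*

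*Proof:* Write $z=x+iy$ and $Q_\varepsilon(z)=Q(z)e^{i\varepsilon z^2}$, so that $|Q_\varepsilon|=|Q|e^{-2\varepsilon xy}$. Where $2\varepsilon y\ge Cx$, we have $|Q_\varepsilon|\le C$. The rest of the quadrant is a sector of opening less than $\pi/2$. On it, the Phragmén–Lindelöf principle gives $|Q_\varepsilon|\le\max(C,\sup_{x\ge0}|Q(x)|)$. Let $\varepsilon\downarrow0$. □

## 4. Mean Estimation

### 4.1. Consensus-Halving for Infinitely Many Gaussians

Call $\phi$ a *sawtooth* if $\mathbb R$ has a locally finite partition into bounded intervals $[\alpha,\beta)$, each of which $\phi$ maps onto $[0,1)$ by an increasing bi-Lipschitz bijection.

**Theorem 7.** *For any nonempty $\Lambda\subseteq\mathbb R$, the following are equivalent.*

1. *Some nontrivial randomized friction hides $\Lambda$; that is, $V(\Lambda)\ne\{0\}$.*
2. *$\Lambda$ is hideable.*
3. *Some locally finite union of intervals has mass exactly $1/2$ under $\mathcal N(\lambda,1)$ for every $\lambda\in\Lambda$.*
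4. *For some sawtooth $\phi$, the output $\phi(z)$ is uniform on $[0,1]$ under $z\sim\mathcal N(\lambda,1)$ for every $\lambda\in\Lambda$.*

The implications (4)⇒(3)⇒(2)⇒(1) are immediate, using the set $\{\phi<1/2\}$ and its indicator. For (1)⇒(4), translate so that $0\in\Lambda$, and put
$$E=\operatorname{span}\{e^{\lambda x}:\lambda\in\Lambda\},\qquad\|U\|=\int|U|\gamma .$$
Then $f\in V(\Lambda)$ means that $\int fU\gamma=0$ for all $U\in E$.

We first show that one nonzero such $f$ makes the unit ball of $E$ locally equi-Lipschitz. Replacing random output by a fine sawtooth then causes only a small error, which a fixed point argument removes exactly.

The link between incompleteness and derivative bounds is inspired by Borwein and Erdélyi [4]. For smooth Markov systems on a compact interval, they obtain a bound in the supremum norm on some subinterval. We need a weighted $L^1$ bound near every point of the line. Our zero counting follows the pattern of the Markov–Stieltjes inequalities [11].

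For $a\in\Lambda\setminus\{0\}$ and bounded $f$, define
$$\kappa_a(t)=\frac{1-e^{-at}}a\,\mathbb 1_{t>0},\qquad G_{f,a}=(f\gamma)*\kappa_a .$$
By Fubini's theorem,
$$G_{f,a}(x)=e^{-ax}\int_{-\infty}^xe^{at}\Big(\int_{-\infty}^tf\gamma\Big)dt.\tag{4.1}$$
So $G_{f,a}$ is continuous, and it vanishes identically only if $f=0$.

**Lemma 8.** *For all $f\in V(\Lambda)$, $U\in E$, $a\in\Lambda\setminus\{0\}$ and $x\in\mathbb R$,*
$$2\,|G_{f,a}(x)|\,|U'(x)|\le\|f\|_\infty\|U\|.$$

*Proof:* Let $\Lambda'\subseteq\Lambda$ consist of $0$, $a$ and the exponents of $U$. Let $m=\#\Lambda'$, and let $E'$ be the span of the corresponding exponentials. Put
$$c=\min\{\|W\|:W\in E',\ W'(x)=1\}>0.$$
Since $c|U'(x)|\le\|U\|$, it suffices to prove $2|G_{f,a}(x)|\le c$ whenever $\|f\|_\infty<1$.

Let $U_0$ be a minimizer and $s=\operatorname{sgn}U_0$. As $U_0\ne0$ a.e., the norm is differentiable at $U_0$, and optimality gives $\int sW\gamma=cW'(x)$ for $W\in E'$. Let $h$ be either $s+f$ or $s-f$. Then $h$ has the sign of $s$ a.e., and
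$$\int hW\gamma=cW'(x)\qquad(W\in E').\tag{4.2}$$

Put $\Phi(t)=\int_{-\infty}^th\gamma$. Taking $W=1$ shows $\Phi(+\infty)=0$, so $\Phi$ has Gaussian decay at both ends. The zeros of $U_0$ cut the line into at most $m$ closed intervals, and $\Phi$ is strictly monotone on each. It has no zero on the two unbounded ones. Hence
$$\Phi\text{ has at most }m-2\text{ zeros.}\tag{4.3}$$

Integrating (4.2) by parts gives
$$\int\Phi(t)e^{\lambda t}dt+ce^{\lambda x}=0\qquad(\lambda\in\Lambda'\setminus\{0\}).$$
Define
$$\Psi(t)=\int_{-\infty}^t\Phi(\tau)e^{a\tau}d\tau+ce^{ax}\mathbb 1_{t>x}.$$
The case $\lambda=a$ shows that $\Psi$ decays faster than every exponential at both ends. A second integration by parts shows that $\Psi$ is orthogonal to the $m-2$ functions $e^{(\lambda-a)t}$, $\lambda\in\Lambda'\setminus\{0,a\}$. Away from $x$ we have $\Psi'=\Phi e^{at}$, so $\Psi$ has finitely many zeros.

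Suppose that $\Psi(x-)\Psi(x+)>0$. Then $\Psi$ does not change sign at $x$, so by Lemma 5(b) it has $N\ge m-2$ zeros elsewhere. Let $z_-<x<z_+$ be the nearest ones, taking $z_\pm=\pm\infty$ if there is none on that side.

Since $\Psi(\pm\infty)=0$, Rolle's theorem gives $N$ zeros of $\Phi$ outside $[z_-,z_+]$. Moreover, $\Phi$ has the sign of $\Psi(x-)$ somewhere in $(z_-,x)$, and the opposite sign somewhere in $(x,z_+)$. Being continuous, it has a further zero in $(z_-,z_+)$. This contradicts (4.3).

The jump of $\Psi$ at $x$ is positive, so $\Psi(x-)\le0\le\Psi(x+)$. By (4.1), this says $-c\le G_{h,a}(x)\le0$. Subtracting the statements for $h=s+f$ and $h=s-f$ gives $2|G_{f,a}(x)|\le c$. □

**Lemma 9.** *Suppose $V(\Lambda)\ne\{0\}$ and $\Lambda\ne\{0\}$. For every $x$, there are $f\in V(\Lambda)$ and $a\in\Lambda\setminus\{0\}$ with $G_{f,a}(x)\ne0$.*

*Proof:* Suppose this fails at $x$. Take any $f\in V(\Lambda)$, put $p=\int_{-\infty}^xf\gamma$, and define the measures
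$$\nu_-=f\gamma\,\mathbb 1_{t<x}\,dt-p\,\delta_x,\qquad\nu_+=f\gamma\,dt-\nu_- .$$
The measure $\nu_-$ has total mass zero, and the equations $G_{f,a}(x)=0$ say that $\int e^{at}d\nu_-=0$. So $\nu_-$ and $\nu_+$ both annihilate $E$. Now fix $a\in\Lambda\setminus\{0\}$.

Let $\eta$ be continuous with compact support in $(0,\infty)$. The function $\nu_-*\eta$ annihilates $E$, because $E$ is translation invariant. It is bounded and vanishes for large $t$. It is also $O(\gamma(t))$ as $t\to-\infty$, since $\gamma(t-u)\le\gamma(t)$ for $t<0<u$. Hence $\nu_-*\eta=g\gamma$ with $g\in V(\Lambda)$, and
$$0=G_{g,a}(x)=\int\eta(u)\,(\nu_-*\kappa_a)(x-u)\,du .$$
As $\eta$ is arbitrary, $\nu_-*\kappa_a=0$ on $(-\infty,x)$. The same argument with $\eta$ supported in $(-\infty,0)$ gives $\nu_+*\kappa_a=0$ on $(x,\infty)$.

We also have $\nu_+*\kappa_a=0$ on $(-\infty,x)$, because of the supports. Finally, $(\nu_-*\kappa_a)(y)=0$ for $y>x$, because $t\mapsto\kappa_a(y-t)$ agrees with an element of $E$ on the support of $\nu_-$.

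Thus $G_{f,a}=(\nu_-+\nu_+)*\kappa_a$ vanishes identically, and $f=0$. This contradicts $V(\Lambda)\neq\{0\}$. □

**Proposition 10.** *If $V(\Lambda)\ne\{0\}$, then for every compact interval $J$ there is $C_J$ such that $\sup_J|U'|\le C_J\|U\|$ for all $U\in E$.*

*Proof:* The case $\Lambda=\{0\}$ is trivial. Otherwise, by Lemma 9 and continuity, finitely many intervals cover $J$, on each of which some $|G_{f,a}|$ is bounded away from zero. Apply Lemma 8. □

We use the Kakutani–Fan–Glicksberg theorem [7]: *a correspondence from a nonempty compact convex subset of a Hausdorff locally convex space to itself has a fixed point if it has a closed graph and nonempty convex values.*

*Proof of Theorem 7:* Assume (1). By Proposition 10, we can split each $[n,n+1)$, $n\in\mathbb Z$, into finitely many half-open cells so that
$$|U(x)-U(x')|\le\tfrac16\|U\|\quad\text{for all }U\in E\text{ and all }x,x'\text{ in a common cell.}\tag{4.4}$$

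*A family of sawtooths.* Give $\Omega=\mathbb R\times[0,1]$ the measure $\gamma(x)\,dx\,dy$, and let
$$H=\Big\{h\in L^\infty(\Omega):\ \tfrac12\le h\le\tfrac32,\ \ \int_0^1h(x,y)\,dy=1\text{ for a.e. }x\Big\}.$$
This set is convex, and it is compact and metrizable in the weak-* topology. Each $h\in H$ is a randomized friction, with output density $h(x,\cdot)$ on input $x$.

For a cell $I=[\alpha,\beta)$, put $h_I(y)=\int_Ih(x,y)\gamma(x)\,dx$. Define $\phi_h$ on $I$ by
$$\int_0^{\phi_h(x)}h_I(y)\,dy=\int_\alpha^x\gamma .$$
We have $\frac12\int_I\gamma\le h_I\le\frac32\int_I\gamma$ and $\int_0^1h_I=\int_I\gamma$, so $\phi_h$ is a sawtooth. On $I$ it carries $\gamma(x)\,dx$ to $h_I(y)\,dy$. Let $x_I(y)$ be its inverse there.

*The error.* Let $\mathcal W\subset L^1(\Omega)$ be the span of the functions $U(x)b(y)$ with $U\in E$ and $b\in C[0,1]$. For $W\in\mathcal W$, define
$$D_h(W)=\int_\Omega Wh-\int W(x,\phi_h(x))\gamma(x)\,dx .$$
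Changing variables in each cell gives
$$D_h(W)=\sum_I\int_0^1\!\!\int_I\big[W(x,y)-W(x_I(y),y)\big]h(x,y)\gamma(x)\,dx\,dy .$$
Each $W(\cdot,y)$ lies in $E$. So (4.4) and $h\le\frac32$ give $|D_h(W)|\le\frac14\|W\|_{L^1(\Omega)}$.

*The correction.* Define the convex set
$$\Gamma(h)=\Big\{\tilde h\in H:\ \int_\Omega W(\tilde h-1)=D_h(W)\text{ for all }W\in\mathcal W\Big\}.$$
By the Hahn–Banach theorem, there is $r\in L^\infty(\Omega)$ with $|r|\le\frac14$ and $D_h(W)=\int_\Omega Wr$ on $\mathcal W$. Let $\bar r(x)=\int_0^1r(x,y)\,dy$.

When $W$ does not depend on $y$, we have $D_h(W)=0$. Hence $\bar r\in V(\Lambda)$, and so $\int_\Omega W\bar r=0$ for every $W\in\mathcal W$. It follows that $1+r-\bar r\in\Gamma(h)$, and $\Gamma(h)$ is nonempty.

*The fixed point.* Suppose $h_n\to h$ in the weak-* topology. For each cell, the functions $y\mapsto\int_0^y(h_n)_I$ converge pointwise and have slopes at least $\frac12\int_I\gamma$. Therefore $\phi_{h_n}\to\phi_h$ pointwise. By dominated convergence, $D_{h_n}(W)\to D_h(W)$ for each $W$. So $\Gamma$ has a closed graph, and there is $h\in\Gamma(h)$.

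For this $h$, the term $\int_\Omega Wh$ cancels from the defining equation, leaving
$$\int W(x,\phi_h(x))\gamma(x)\,dx=\int_\Omega W .$$
Take $W=e^{\lambda x-\lambda^2/2}b(y)$ with $\lambda\in\Lambda$. Then $\mathbb E_{z\sim\mathcal N(\lambda,1)}\,b(\phi_h(z))=\int_0^1b$ for every continuous $b$, which is (4). □

**Remark 1.** If a nontrivial binary step function $\phi$ hides $m$ means with common success probability $p$, then Lemma 5(b) applied to $(\phi-p)\gamma$ shows that it has at least $m$ cuts. So the cut count in [15, Theorem 9] is optimal. For infinite $\Lambda$, "locally finite" in (3) cannot be replaced by "finite."

**Remark 2.** In statistical terms, the family $\{\mathcal N(\lambda,1)\}_{\lambda\in\Lambda}$ has a nontrivial ancillary statistic, based on one observation, exactly when it is not boundedly complete.

### 4.2. How Many Means Can Be Hidden

**Theorem 11.** *(a) If $\Lambda$ is hideable, then $k-\sqrt{n_\Lambda(k)}\to+\infty$. In particular, $n_\Lambda(k)<k^2$ for all large $k$.*

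*(b) For every function $\theta(k)\to+\infty$, there is a hideable $\Lambda$ with $k-\sqrt{n_\Lambda(k)}\le\theta(k)$ for arbitrarily large $k$.*

For (a), we apply Jensen's formula in a disc centered at the far end of the interval.

**Lemma 12.** *Let $F=Tf$ with $\|f\|_\infty\le1$. For real $x$ with $F(x)\neq0$, put $L(x)=-\log|F(x)|\ge0$. Then, for $d>0$, $F$ has at most $\frac12\big(d+\sqrt{2L(x)}\big)^2$ zeros in $(x,x+d]$.*

*Proof:* Translate so that $x=0$, write $L=L(0)$, and let $N$ be the number of zeros. Consider the disc with center $d$ and radius $R=d\sqrt{1+u}$, where $u>0$. By (3.1), $\log|F|$ is bounded on its boundary by the harmonic function
$$\tfrac12(\operatorname{Im}z)^2+\tfrac14\big(R^2-|z-d|^2\big),$$
whose value at $0$ is $d^2u/4$. At $\lambda\in(0,d]$, the Green function of the disc with pole at $0$ equals
$$\log\Big(\frac{R^2-d^2}{R\lambda}+\frac dR\Big)\ge\log\frac Rd\ge\frac u{2+u}.$$
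The Poisson–Jensen formula at $0$ therefore gives
$$N\le\Big(1+\frac2u\Big)\Big(\frac{d^2u}4+L\Big)=\frac{d^2}2+L+\frac{d^2u}4+\frac{2L}u .$$
Take the infimum over $u$. □

For (b), we add two large clusters of means at a time.

**Lemma 13.** *Let $\Lambda_0$ be finite, let $f\in V(\Lambda_0)$ be supported in $[-r,r]$ with $r\ge1$, and let $\varepsilon>0$. For every large $k$, there are a finite $\Lambda_1\supseteq\Lambda_0$ and a compactly supported $f_1\in V(\Lambda_1)$ such that*
$$\|f_1-f\|_\infty<\varepsilon,\qquad n_{\Lambda_1}(k)\ge(k-r-3)^2 .$$

*Proof:* Distinct Gaussian translates are linearly independent on $[0,1]$. So there are bounded *dual functions* $e_\lambda$, supported in $[0,1]$, with $Te_\lambda(\mu)=\mathbb 1_{\lambda=\mu}$ for $\lambda,\mu\in\Lambda_0$.

Put $N=\lfloor(k-r-2)^2/2\rfloor$, and let $\psi_j$ be the orthonormal Hermite functions. They satisfy $\psi_j''=(x^2-2j-1)\psi_j$, and $|\psi_j|\le1$ by [9]. For large $k$, $j<N$ and $|x|\ge k-r-1$, we have $x^2-2j-1\ge k$. The maximum principle on each of these two half-lines gives
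$$|\psi_j(x)|\le e^{-\sqrt k\,(|x|-k+r+1)}\qquad(|x|\ge k-r-1).$$
Thus the functions $\psi_j^\pm(x)=\psi_j(x\mp k)$, $j<N$, satisfy
$$|\psi_j^\pm(x)|\le\min\big(1,e^{\sqrt k\,(\pm x-r-1)}\big).$$

In $L^2(dx)$, it follows that $\langle\psi_i^+,\psi_j^-\rangle=O(e^{-\sqrt k})$. Likewise $\langle v,\psi_j^\pm\rangle=O(e^{-\sqrt k})$ for each $v\in\{f\}\cup\{e_\lambda\}$. Both bounds are uniform in $i,j<N$.

Let $P$ be the orthogonal projection onto the span of the $2N\le k^2$ functions $\psi_j^\pm$. Their Gram matrix is within $O(k^2e^{-\sqrt k})$ of the identity in the maximum row sum norm. Therefore $\|Pv\|_\infty=O(k^2e^{-\sqrt k})$ for each such $v$.

The range of $P$ is also spanned by the derivatives $\partial_\mu^j\gamma_\mu$, $j<N$, at $\mu=\pm k$. Put
$$M=\{\pm(k-j\eta):0\le j<N\}.$$
As $\eta\downarrow0$ with $k$ fixed, the divided differences of $\gamma_\mu$ over each cluster converge to nonzero multiples of these derivatives, both in $L^2$ and uniformly. So the projection $P_k$ onto $\operatorname{span}\{\gamma_\mu:\mu\in M\}$ satisfies $P_kv\to Pv$ uniformly. Choosing $\eta=\eta(k)$ small, we obtain $2N$ distinct points $M\subset[-k,k]$, with $\|P_kv\|_\infty\to0$ as $k\to\infty$ for each such $v$.

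Now consider
$$g=(\mathrm{Id}-P_k)\Big(f-\sum_{\lambda\in\Lambda_0}c_\lambda e_\lambda\Big)\in V(M).$$
The conditions $Tg=0$ on $\Lambda_0$ form a linear system of fixed size in the $c_\lambda$. Its matrix tends to the identity and its right side tends to zero. Solving it gives $g\in V(\Lambda_1)$ with $\Lambda_1=\Lambda_0\cup M$, and $\|g-f\|_\infty<\varepsilon/2$ for large $k$. Also $n_{\Lambda_1}(k)\ge2N\ge(k-r-3)^2$.

Finally, $g$ tends to zero at infinity, so $g_R=g\mathbb 1_{[-R,R]}\to g$ uniformly as $R\to\infty$. With dual functions $\tilde e_\mu$ for $\Lambda_1$, take $f_1=g_R-\sum_{\mu\in\Lambda_1}Tg_R(\mu)\,\tilde e_\mu$ for large $R$. □

*Proof of Theorem 11:* (a) Take a nonzero $f\in V(\Lambda)$ with $\|f\|_\infty\le1$. Let $N(k)$ count the zeros of $F=Tf$ in $[0,k]$. By reflection, it suffices to show that $k-\sqrt{2N(k)}\to\infty$.

For each $x>0$ with $F(x)\ne0$ and each $k>x$, Lemma 12 gives
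$$2N(k)\le2N(x)+\big(k-x+\sqrt{2L(x)}\big)^2.$$
Hence
$$\liminf_{k\to\infty}\big(k-\sqrt{2N(k)}\big)\ge x-\sqrt{2L(x)} .$$
If the right side is unbounded above, we are done.

Otherwise, there is $C\ge0$ with $|F(x)|\le e^{-(x-C)^2/2}$ for all $x\ge C$. Then $Q(z)=F(z)e^{z^2/2-Cz}$ is bounded on the positive axis. By (3.1), $|Q(z)|\le e^{(\operatorname{Re}z)^2/2}$ for $\operatorname{Re}z\ge0$. Lemma 6 and the symmetry $Q(\bar z)=\overline{Q(z)}$ show that $Q$ is bounded in the right half-plane. Its real zeros $\lambda\ge1$ therefore satisfy the Blaschke condition $\sum1/\lambda<\infty$. So $N(k)=O(k)$, and the conclusion holds again.

(b) Start from $f_0=\mathbb 1_{[0,1]}$ and the empty set. At step $i\ge1$, apply Lemma 13 with $\varepsilon=2^{-i-1}$, choosing $k\ge i$ so large that $\theta(k)\ge r+3$. The functions converge uniformly to some $f$ with $\|f-f_0\|_\infty\le\frac12$. Thus $f\neq0$, and $f\in V(\Lambda)$ for the union $\Lambda$ of the finite sets. By Theorem 7, $\Lambda$ is hideable. □

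The sets in (b) are highly irregular, and regularly spaced sets have a smaller threshold. The constant below is due to Ascensi [2], and part (a) uses his product. Theorem 7 turns it into a statement about friction functions.

**Proposition 14.** *(a) Let $A=\{|\lambda|:\lambda\in\Lambda\}$. If $\limsup n_A(k)/k^2<1/4\pi$, then $\Lambda$ is hideable.*

*(b) The set $\{\pm\sqrt{cj}:j=0,1,2,\dots\}$, with $c>0$, is hideable if and only if $c\ge4\pi$.*

*Proof:* (a) Choose $D<1/4\pi$ with $n_A(t)\le Dt^2$ for large $t$. Put $\Pi(z)=z\prod_{a\in A\setminus\{0\}}(1-z^4/a^4)$. For $|z|=\rho\to\infty$, integration by parts gives
$$\log|\Pi(z)|\le\int_0^\infty\frac{4D\rho^4t}{t^4+\rho^4}\,dt+O(\log\rho)=\pi D\rho^2+O(\log\rho).$$
So $F(z)=\Pi(z)e^{-z^2/4}$ satisfies $|F(x+iy)|\le Ce^{-\delta x^2+(1/2-\delta)y^2}$ for some $\delta>0$.

Shifting the contour by $|\xi|$ gives $|\widehat F(\xi)|\le C'e^{-(1/2+\delta)\xi^2}$. Thus $\widehat F(\xi)e^{\xi^2/2}$ is integrable. Its inverse Fourier transform is a nonzero bounded real $f$ with $Tf=F$. Now apply Theorem 7.

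(b) The case $c>4\pi$ follows from (a), and $c=4\pi$ follows from Example 2 and Theorem 7.

Conversely, let $F=Tf\not\equiv0$ vanish on the set, with $\|f\|_\infty\le1$. By (3.1), $\log|F(\sqrt w)|\le|w|/4$ for $\operatorname{Re}w\ge0$. Carleman's formula [13, §3.7] for $F(\sqrt w)$ gives
$$\sum_{0<cj\le R}\Big(\frac1{cj}-\frac{cj}{R^2}\Big)\le\frac1{2\pi}\int_1^R\frac{y/2}{y^2}\,dy+O(1).$$
This reads $\frac1c\log R\le\frac1{4\pi}\log R+O(1)$, so $c\ge4\pi$. □

### 4.3. Randomization Is Needed in the Plane

Definitions 1–3, the bound (3.1) and Lemma 4 extend directly to inputs $z\sim\mathcal N(\mu,I_2)$. Theorem 7 does not.

**Theorem 15.** *Let $\Lambda\subset\mathbb R^2$ be the locally finite set*
$$\{(j^{1/3},\,2\pi n\,j^{-1/3}):j\ge1,\ n\in\mathbb Z\}\ \cup\ \{(0,j^{1/3}):j\ge1\},$$
*where $j$ is an integer. Then $V(\Lambda)$ is the line spanned by $\sin(x_1x_2)$. Consequently, a nontrivial randomized friction hides $\Lambda$, but every friction function that hides $\Lambda$ is trivial.*

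*Proof:* Integrating first in $x_2$ and then in $x_1$ gives
$$T[\sin(x_1x_2)](\mu)=2^{-1/2}e^{-(\mu_1^2+\mu_2^2)/4}\sin(\mu_1\mu_2/2),\tag{4.5}$$
which vanishes on $\Lambda$.

Now let $f\in V(\Lambda)$ with $\|f\|_\infty\le1$, and put $B(z)=Tf(z)\,e^{(z_1^2+z_2^2)/4}$ on $\mathbb C^2$. By (3.1),
$$|B(z)|\le e^{(|z_1|^2+|z_2|^2)/4}.$$
Each of the functions $t\mapsto B(t,2\pi n/t)$ and $t\mapsto B(0,t)$ is holomorphic for $t\ne0$ and is at most $e^{O(|t|^2)}$ at infinity. Each has at least $\lfloor R^3\rfloor$ zeros in $1\le|t|\le R$. Jensen's formula for an annulus allows a nonzero function of this growth only $O(R^2)$ zeros. So $B$ vanishes on the whole complex set $\{z_1z_2\in2\pi\mathbb Z\}$.

For $m\in\mathbb Z$, define
$$B_m(z)=\frac1{2\pi}\int_0^{2\pi}B(e^{i\alpha}z_1,e^{-i\alpha}z_2)\,e^{-im\alpha}\,d\alpha .$$
This function obeys the same bound as $B$ and also vanishes on that set. By the Taylor expansion of $B$, it equals $z_1^mb_m(z_1z_2)$ for $m\ge0$ and $z_2^{-m}b_m(z_1z_2)$ for $m<0$, with $b_m$ entire. Evaluating at $(1,w)$ or $(w,1)$ shows that $b_m$ vanishes on $2\pi\mathbb Z$. Evaluating at $z_1=z_2=\sqrt w$ gives
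$$|b_m(w)|\le|w|^{-|m|/2}e^{|w|/2}.\tag{4.6}$$

The quotient $q_m(w)=b_m(w)/\sin(w/2)$ is entire. Outside the unit discs around $2\pi\mathbb Z$, we have $|\sin(w/2)|\ge c\,e^{|\operatorname{Im}w|/2}$ for some $c>0$. Using the maximum principle inside those discs, we get
$$|q_m(w)|\le Ce^{(|w|-|\operatorname{Im}w|)/2}\qquad(w\in\mathbb C).$$
For $w=\pm i(x+iy)^2$, the exponent equals $\min(x^2,y^2)$. Lemma 6 therefore applies to $z\mapsto q_m(\pm iz^2)$ and shows that $q_m$ is bounded on $\mathbb C$. Hence it is constant. For $m\ne0$, letting $w\to i\infty$ in (4.6) shows that the constant is zero.

So $B$ is a multiple of $\sin(z_1z_2/2)$. By (4.5) and the injectivity of $T$, $f$ is a multiple of $\sin(x_1x_2)$.

Finally, suppose $\phi$ hides $\Lambda$. For each $t$, the indicator of $\{\phi\le t\}$ is a.e. of the form $p+p'\sin(x_1x_2)$. An indicator takes at most two values, so $p'=0$. Hence $\phi$ is constant a.e. □

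## 5. Linear Regression

Zhu [15, Proposition 17] shows that convex level sets give a concave regression likelihood. When no condition is placed on the level sets, the design has to supply identifiability.

**Theorem 16.** *For a design $X\subseteq\mathbb R$, the following are equivalent.*

1. *Under every nontrivial friction function, indistinguishable slopes have equal absolute value.*
2. *$\limsup_{k\to\infty}n_X(k)/k^2=\infty$, where $n_X(k)=\infty$ is allowed.*

*Proof:* Assume (2), and let $\phi$ be nontrivial. Choose $t$ so that $f=\mathbb 1_{\phi\le t}$ is not a.e. constant. Then $F=Tf$ is not constant.

If $\omega$ and $\omega'$ are indistinguishable, the entire function $F(\omega z)-F(\omega'z)$ vanishes on $X$. By (3.1) and Jensen's formula, it either has $O(k^2)$ zeros in $|z|\le k$ or vanishes identically. So it vanishes identically. If $|\omega'|<|\omega|$, then $F(z)=F(qz)$ with $q=\omega'/\omega$ and $|q|<1$. Iterating gives $F\equiv F(0)$, a contradiction. By symmetry, $|\omega|=|\omega'|$.

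Now suppose the upper limit in (2) is $D<\infty$. For $\omega>0$, the set $\Lambda=\omega X\cup2\omega X$ has $\limsup n_\Lambda(k)/k^2\le2D/\omega^2$. For large $\omega$, Proposition 14(a) gives a nontrivial friction function that hides $\Lambda$. Under it, the slopes $\omega$ and $2\omega$ are indistinguishable. □

## 6. Open Problems

- Our results concern the sets of means that friction can hide. Zhu's question of exactly which friction *functions* identify every mean is not settled here.
- The fixed point in Theorem 7 is not explicit. How many cuts in $[-k,k]$ are needed to halve the Gaussians of Example 2, and can they be computed efficiently?
- Lemma 9 uses the shape of the Gaussian tails. Does Theorem 7 hold for every one-parameter exponential family with a positive density on the line?
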